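\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of local convergence of the Levenberg--Marquardt method under H\"older metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahookhosh, Arag\'on Artacho, Fleming and Vuong proved that an adaptive Levenberg--Marquardt method converges superlinearly when the equation is H\"older metrically subregular of order $\delta$, its Jacobian is H\"older continuous of order $\upsilon$, and $\delta>1/(1+\upsilon)$. We give a short and elementary proof. It rests on the observation that these hypotheses force a Lipschitzian error bound, so that $\delta$ can be removed before the iteration is examined. The argument covers a wider range of parameters and gives an order of convergence that is never smaller. We also give a short proof of their companion result under the \L{}ojasiewicz gradient inequality when the Jacobian is Lipschitz continuous or the exponent is at most $1/2$, and we show by an example that it can fail otherwise.
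\end{abstract}

\section{Introduction}

Let $h:\R^m\to\R^n$ be continuously differentiable. We are interested in the system
\begin{equation}\label{eq:system}
h(x)=0,\quad x\in\R^m,
\end{equation}
near a point $x^*$ of its solution set $\Omega$. The solution need not be isolated, and no rank condition is imposed. We write $\nabla h(x)$ for the transposed Jacobian, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\B(x,r)$ for a closed ball.

Given an iterate $x_k$ and a parameter $\mu_k>0$, the Levenberg--Marquardt method moves to $x_{k+1}=x_k+d_k$, where $d_k$ minimises
\[
\phi_k(d):=\|h(x_k)+\nabla h(x_k)^Td\|^2+\mu_k\|d\|^2 .
\]
Equivalently,
\begin{equation}\label{eq:LM}
H_kd_k=-\nabla h(x_k)h(x_k),\quad\text{where }H_k:=\nabla h(x_k)\nabla h(x_k)^T+\mu_kI.
\end{equation}

For nonisolated solutions, the local analysis relies on an error bound
\begin{equation}\label{eq:EB}
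\beta\dist(x,\Omega)\le\|h(x)\|^\delta,\quad\forall x\in\B(x^*,r),
\end{equation}
which is called \emph{H\"older metric subregularity} of order $\delta$. For $\delta=1$ and a Lipschitz continuous Jacobian, quadratic convergence was obtained by Yamashita and Fukushima~\cite{YF} with $\mu_k=\|h(x_k)\|^2$, by Fischer~\cite{Fischer} with $\mu_k=\|\nabla h(x_k)h(x_k)\|$, and by Fan and Yuan~\cite{FY} with $\mu_k=\|h(x_k)\|^\eta$, $\eta\in[1,2]$. Orders $\delta<1$ were considered in~\cite{GLY,ZL}. Ahookhosh, Arag\'on Artacho, Fleming and Vuong~\cite{AAFV} then allowed $\nabla h$ to be H\"older continuous of order $\upsilon$, and took
\begin{equation}\label{eq:mu}
\mu_k:=\xi_k\|h(x_k)\|^\eta+\omega_k\|\nabla h(x_k)h(x_k)\|^\eta .
\end{equation}
Here $\eta>0$, $\xi_k\in[\xi_{\min},\xi_{\max}]$ and $\omega_k\in[\omega_{\min},\omega_{\max}]$, with nonnegative bounds such that $\xi_{\min}+\omega_{\min}>0$.

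Their main theorem~\cite[Theorem~1]{AAFV}, restated below as Corollary~\ref{cor:AAFV}, gives superlinear convergence when $\delta>\frac1{1+\upsilon}$ and $\eta$ lies in an interval depending on $\delta$ and $\upsilon$. Its proof carries $\delta$ through every estimate. It treats the cases $\xi_{\min}>0$ and $\xi_{\min}=0$ separately, and it needs two recursions for $\dist(x_k,\Omega)$, which lead to two orders of convergence. Exponents depending on $\delta$ persist in later work, including that of Wang and Fan~\cite{WF}, the inexact method of Symoens, Rahimi and Ahookhosh~\cite{SRA}, and the analysis of proximal Newton-like methods by Lee and Wright~\cite{LW}.

Our proof starts from a fact about the equation alone. If $\delta>\frac1{1+\upsilon}$, then there is a constant $\kappa$ such that
\[
\dist(x,\Omega)\le\kappa\|\nabla h(y)h(x)\|\quad\text{for all $x$ and $y$ near $x^*$.}
\]
With $x=y=x_k$, this shows that both terms in~\eqref{eq:mu} have the same size, which removes the case distinction. With $x=x_{k+1}$ and $y=x_k$, the right-hand side can be read off from~\eqref{eq:LM}, and one recursion suffices. The whole proof uses only the first-order Taylor estimate, the spectral theorem and a geometric series.

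The inequality implies that~\eqref{eq:EB} holds locally with $\delta=1$. We have not found this implication in the literature. The closest results known to us are~\cite[Proposition~1]{AAFV}, which contains it for an isolated solution, and the theorem of Behling and Iusem~\cite{BI} that, for $\delta=1$, the Jacobian has locally constant rank on $\Omega$. Singular values were used in the analysis of the method by Fan and Yuan~\cite{FY}. Our bound on the step is the comparison argument of~\cite{YF}. The idea of estimating $\dist(x_{k+1},\Omega)$ through~\eqref{eq:LM} comes from~\cite{Fischer} and~\cite[Proposition~4]{AAFV}.

Section~\ref{sec:EB} proves the inequality above, and Section~\ref{sec:local} deduces the main theorem. Subsection~\ref{sec:Loj}, which is independent of that proof, deals with the second convergence theorem of~\cite{AAFV}. Section~\ref{sec:conclusion} concludes.

\section{H\"older metric subregularity and Lipschitzian error bounds}\label{sec:EB}

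We work under the standing assumptions of~\cite{AAFV}. There are constants $r\in{]0,1[}$, $\lambda,\beta,L>0$ and $\delta,\upsilon\in{]0,1]}$ such that:
\begin{description}
\item[(A1)] $h$ is Lipschitz continuous with constant $\lambda$ on $\B(x^*,r)$, and~\eqref{eq:EB} holds;
\item[(A2)] $\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|^\upsilon$ for all $x,y\in\B(x^*,r)$.
\end{description}
Thus $\|\nabla h\|\le\lambda$ on $\B(x^*,r)$, and integration along a segment gives
\begin{equation}\label{eq:Taylor}
\|h(y)-h(x)-\nabla h(x)^T(y-x)\|\le L\|y-x\|^{1+\upsilon},\quad\forall x,y\in\B(x^*,r).
\end{equation}
The set $\Omega$ is closed. If $z$ is a point of $\Omega$ nearest to $x$, then $\|z-x^*\|\le2\|x-x^*\|$.

We first show that the Jacobian at a solution has no small nonzero singular value. The reason is that the corresponding singular vector would lead away from $\Omega$ while $h$ stays too small for~\eqref{eq:EB}.

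\begin{lemma}\label{lem:gap}
Assume that $\delta>\frac1{1+\upsilon}$. Then there is $\sigma>0$ such that, for every $z\in\Omega\cap\B(x^*,r/2)$, all nonzero singular values of $\nabla h(z)$ are at least $\sigma$.
\end{lemma}

\begin{proof}
Put $J:=\nabla h(z)^T$, and let $J^TJv=s^2v$ with $s>0$ and $\|v\|=1$. Then $\|Jv\|=s$. Define $\tau>0$ by $s=8L\tau^\upsilon$. It is enough to bound $\tau$ from below independently of $z$, so we may suppose that $\tau\le r/4$.

Let $x:=z+\tau v$, and let $z'$ be a point of $\Omega$ nearest to $x$. Then $\|z'-z\|\le2\tau$, so $z'\in\B(x^*,r)$. Since $h(z)=h(z')=0$, inequality~\eqref{eq:Taylor} gives
\[
\langle v,z'-z\rangle=\frac{\langle Jv,J(z'-z)\rangle}{s^2}\le\frac{L(2\tau)^{1+\upsilon}}{s}\le\frac\tau2 .
\]
Hence $\dist(x,\Omega)\ge\langle v,x-z'\rangle\ge\tau/2$. Also by~\eqref{eq:Taylor}, $\|h(x)\|\le s\tau+L\tau^{1+\upsilon}=9L\tau^{1+\upsilon}$. Now~\eqref{eq:EB} yields
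\[
\beta/2\le(9L)^\delta\,\tau^{\delta(1+\upsilon)-1},
\]
which bounds $\tau$ from below because the exponent is positive.
\end{proof}

\begin{proposition}\label{prop:key}
Assume that $\delta>\frac1{1+\upsilon}$. Then there are $\kappa>0$ and $\rho\in{]0,r/4]}$ such that
\begin{equation}\label{eq:key}
\dist(x,\Omega)\le\kappa\|\nabla h(y)h(x)\|,\quad\forall x,y\in\B(x^*,\rho).
\end{equation}
\end{proposition}

\begin{proof}
Let $\rho\le r/4$ and $x,y\in\B(x^*,\rho)$. Let $z$ be a point of $\Omega$ nearest to $x$, and put $t:=\|x-z\|\le\rho$ and $J:=\nabla h(z)^T$. Let $w$ be the orthogonal projection of $x$ onto $z+\ker J$. We estimate the two terms in
\[
t\le\dist(w,\Omega)+\|x-w\|.
\]

Since $\|w-z\|\le t$ and $J(w-z)=0$, inequality~\eqref{eq:Taylor} gives $\|h(w)\|\le Lt^{1+\upsilon}$. By~\eqref{eq:EB},
\[
\dist(w,\Omega)\le\beta^{-1}L^\delta\rho^{\delta(1+\upsilon)-1}\,t .
\]
Since $x-w$ is orthogonal to $\ker J$, Lemma~\ref{lem:gap} gives the first inequality in
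\begin{align*}
\sigma^2\|x-w\|&\le\|J^TJ(x-w)\|=\|J^TJ(x-z)\|\\
&\le\|\nabla h(y)h(x)\|+\|\nabla h(z)-\nabla h(y)\|\,\|h(x)\|+\lambda\|h(x)-J(x-z)\|\\
&\le\|\nabla h(y)h(x)\|+L(3\rho)^\upsilon\lambda t+\lambda L\rho^\upsilon t .
\end{align*}
For small $\rho$, the two estimates add up to $t\le\sigma^{-2}\|\nabla h(y)h(x)\|+t/2$. This is~\eqref{eq:key} with $\kappa:=2\sigma^{-2}$.
\end{proof}

\begin{remark}
By~\eqref{eq:key}, $\dist(x,\Omega)\le\kappa\lambda\|h(x)\|$ near $x^*$. So, under (A2), metric subregularity of any order $\delta\in{]\frac1{1+\upsilon},1]}$ is equivalent to ordinary metric subregularity. The function $h(x)=|x|^{1+\upsilon}$ on $\R$ shows that the left endpoint cannot be included.
\end{remark}

\section{Local convergence of the Levenberg--Marquardt method}\label{sec:local}

We consider the following algorithm from~\cite{AAFV}.

\medskip
\noindent\textbf{Algorithm LM-AR.} Fix $\eta>0$ and $x_0\in\R^m$. For $k=0,1,\dots$, choose any $\xi_k\in[\xi_{\min},\xi_{\max}]$ and $\omega_k\in[\omega_{\min},\omega_{\max}]$, compute $\mu_k$ from~\eqref{eq:mu} and $d_k$ from~\eqref{eq:LM}, and set $x_{k+1}:=x_k+d_k$. If $x_k\in\Omega$, take $d_k:=0$.
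\medskip

All constants below are independent of $k$, of $x_0$, and of the choice of $\xi_k$ and $\omega_k$. We write
\[
t_k:=\dist(x_k,\Omega),\qquad p:=\min\Big\{1,\,1+\upsilon-\frac\eta2\Big\},\qquad b:=1+\min\{\eta,\upsilon\}.
\]
The next result bounds each step by the current distance, and the next distance by the step.

\begin{proposition}\label{prop:step}
Assume that $\delta>\frac1{1+\upsilon}$ and $\eta\in{]0,2(1+\upsilon)[}$. Then there are $C,\widehat r>0$ such that, whenever $x_k\in\B(x^*,\widehat r)$, the step $d_k$ is well defined and
\begin{equation}\label{eq:step}
\|d_k\|\le Ct_k^{\,p},\qquad t_{k+1}\le C\|d_k\|^b .
\end{equation}
\end{proposition}

\begin{proof}
Let $x_k\in\B(x^*,\rho)\setminus\Omega$, and let $z$ be a point of $\Omega$ nearest to $x_k$. By~\eqref{eq:key} and (A1),
\[
t_k/\kappa\le\|\nabla h(x_k)h(x_k)\|\le\lambda\|h(x_k)\|\le\lambda^2t_k .
\]
As $\xi_{\min}+\omega_{\min}>0$, there are constants $c_1,c_2>0$ with $c_1t_k^\eta\le\mu_k\le c_2t_k^\eta$. In particular $\mu_k>0$. By the minimality of $d_k$ and~\eqref{eq:Taylor},
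\[
\|d_k\|^2\le\frac{\phi_k(d_k)}{\mu_k}\le\frac{\phi_k(z-x_k)}{\mu_k}\le\frac{L^2}{c_1}\,t_k^{2+2\upsilon-\eta}+t_k^2 .
\]
Since $t_k<1$, this is the first estimate. Since $p>0$, it also shows that $x_{k+1}\in\B(x^*,\rho)$ whenever $x_k\in\B(x^*,\widehat r)$, for some $\widehat r\in{]0,\rho]}$.

For such $x_k$, equation~\eqref{eq:LM} can be written as
\[
\nabla h(x_k)h(x_{k+1})=-\mu_kd_k+\nabla h(x_k)\big(h(x_{k+1})-h(x_k)-\nabla h(x_k)^Td_k\big).
\]
Applying~\eqref{eq:key} with $x=x_{k+1}$ and $y=x_k$, we obtain
\[
t_{k+1}\le\kappa\big(c_2t_k^\eta\|d_k\|+\lambda L\|d_k\|^{1+\upsilon}\big).
\]
The second estimate follows, because $t_k\le\kappa\|H_kd_k\|\le\kappa(\lambda^2+c_2)\|d_k\|$ and $\|d_k\|\le2\rho<1$.
\end{proof}

We can now prove the main result. As usual, a sequence $z_k\to z^*$ converges \emph{superlinearly with order} $q>1$ if $\|z_{k+1}-z^*\|=O(\|z_k-z^*\|^q)$. Note that
\begin{equation}\label{eq:q}
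q:=pb=\min\Big\{1+\eta,\;1+\upsilon,\;(1+\upsilon)\Big(1+\upsilon-\frac\eta2\Big)\Big\},
\end{equation}
since $p=1$ for $\eta\le2\upsilon$, and $b=1+\upsilon$ for $\eta\ge\upsilon$.

\begin{theorem}\label{thm:main}
Assume that $\delta>\frac1{1+\upsilon}$ and $\eta\in\big]0,2(1+\upsilon)-\frac2{1+\upsilon}\big[$, so that $q>1$. For every $\widetilde r>0$ there is $\overline r>0$ with the following property. Every sequence $\{x_k\}$ generated by LM-AR from $x_0\in\B(x^*,\overline r)$ stays in $\B(x^*,\widetilde r)$ and converges to a point $\overline x\in\Omega\cap\B(x^*,\widetilde r)$. Both $\dist(x_k,\Omega)\to0$ and $x_k\to\overline x$ are superlinear with order $q$.
\end{theorem}

\begin{proof}
After reducing $\widetilde r$, we may suppose that $\widetilde r\le\widehat r$ and $C^{1+b}\,\widetilde r^{\,q-1}\le\frac12$. By~\eqref{eq:step},
\begin{equation}\label{eq:rec}
t_{k+1}\le C^{1+b}t_k^{\,q}\le t_k/2\quad\text{whenever }x_k\in\B(x^*,\widetilde r).
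\end{equation}
Choose $\overline r>0$ with $\overline r+C\overline r^{\,p}/(1-2^{-p})\le\widetilde r$. If $x_0,\dots,x_k\in\B(x^*,\widetilde r)$, then $t_i\le2^{-i}\overline r$ for $i\le k$, and so
\[
\|x_{k+1}-x^*\|\le\overline r+\sum_{i=0}^k\|d_i\|\le\overline r+C\sum_{i=0}^\infty(2^{-i}\overline r)^p\le\widetilde r .
\]
By induction, the whole sequence stays in $\B(x^*,\widetilde r)$ and $\sum_i\|d_i\|<\infty$. By~\eqref{eq:rec}, $t_k\to0$ with order $q$. Hence $x_k$ converges to some $\overline x\in\Omega\cap\B(x^*,\widetilde r)$.

Composing the estimates~\eqref{eq:step} in the other order gives $\|d_{k+1}\|\le C^{1+p}\|d_k\|^q$. Thus $\|d_{k+1}\|\le\frac13\|d_k\|$ for large $k$, and then $\overline x-x_k=\sum_{i\ge k}d_i$ has norm between $\frac12\|d_k\|$ and $\frac32\|d_k\|$. Therefore $x_k\to\overline x$ with order $q$ as well.
\end{proof}

To recover the original statement, put $\varpi:=1$ if $\xi_{\min}>0$ and $\varpi:=2-\delta$ otherwise, and let
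\begin{align*}
\delta_2&:=\min\Big\{\Big(1+\frac\eta2\Big)\delta,\;(1+\upsilon)\delta,\;(1+\upsilon)\Big((1+\upsilon)\delta-\frac{\eta\varpi}2\Big)\Big\},\\
\delta_3&:=\frac1{2-\delta}\min\Big\{(1+\eta)\delta,\;(1+\upsilon)\delta,\;(1+\upsilon)\Big((1+\upsilon)\delta-\frac{\eta\varpi}2\Big),\;(1+\upsilon+\eta)\delta-\frac{\eta\varpi}2\Big\}.
\end{align*}
In~\cite{AAFV}, $\widetilde r$ is a particular positive constant. Here it is arbitrary.

\begin{corollary}[{\cite[Theorem~1]{AAFV}}]\label{cor:AAFV}
Let $\widetilde r>0$, $\delta>\frac1{1+\upsilon}$ and
\[
\frac2\delta-2<\eta<\frac1\varpi\Big(2\delta(1+\upsilon)-\frac2{1+\upsilon}\Big).
\]
For every sequence generated by LM-AR from a point close enough to $x^*$, we have $\dist(x_k,\Omega)\to0$ with order $\delta_2$, and $x_k\to\overline x\in\Omega\cap\B(x^*,\widetilde r)$. If $\eta\le2\upsilon\delta/\varpi$, then $x_k\to\overline x$ with order $\delta_2$. If $\delta>\frac2{2+\upsilon}$ and $\eta<\frac1\varpi\big(2\delta(1+\upsilon)-\frac{4-2\delta}{1+\upsilon}\big)$, then $\delta_2$ can be replaced by $\delta_3$ throughout.
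\end{corollary}

\begin{proof}
Since $\delta\le1\le\varpi$, this $\eta$ is admissible in Theorem~\ref{thm:main}. For the same reason, the first three entries of each minimum above are at most the corresponding entries in~\eqref{eq:q}. Hence $\delta_2\le q$ and $\delta_3\le q$, and convergence with order $q$ implies convergence with any smaller order.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} needs neither the bound $\eta>\frac2\delta-2$ nor the bound $\eta\le2\upsilon\delta/\varpi$. For $\upsilon=1$, the interval in Corollary~\ref{cor:AAFV} is empty unless $\delta>\frac{\sqrt{33}-1}{8}$. Theorem~\ref{thm:main} applies to all $\delta>\frac12$ and $\eta\in{]0,3[}$, and gives quadratic convergence for $\eta\in[1,2]$.
\end{remark}

\begin{example}
The order $q$ is optimal for $\eta\le2\upsilon$. Take $h(x)=x+|x|^{1+\upsilon}$ on $\R$ and $\mu_k=|h(x_k)|^\eta$. As $x_k\downarrow0$,
\[
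x_{k+1}=\frac{\mu_kx_k+\upsilon h'(x_k)x_k^{1+\upsilon}}{h'(x_k)^2+\mu_k}\sim x_k^{1+\eta}+\upsilon x_k^{1+\upsilon}.
\]
\end{example}

\subsection{Convergence under the \L{}ojasiewicz gradient inequality}\label{sec:Loj}

Now let $\delta\in{]0,1]}$ be arbitrary. Put $\psi:=\frac12\|h\|^2$, and suppose that
\begin{equation}\label{eq:Loj}
\psi(x)^\theta\le\varkappa\|\nabla\psi(x)\|=\varkappa\|\nabla h(x)h(x)\|\quad\text{for all $x$ near $x^*$,}
\end{equation}
with $\varkappa>0$ and $\theta\in{]0,1[}$. Jin~\cite{Jin} showed that this already implies~\eqref{eq:EB} near $x^*$ with $\delta=2(1-\theta)$.

If $\theta<\frac12$, then~\eqref{eq:Loj} keeps the nonzero values of $\|h\|$ away from zero. By continuity, $h$ then vanishes near $x^*$ and there is nothing to prove. So let $\theta\ge\frac12$, and put $a:=\eta$ if $\omega_{\min}=0$ and $a:=2\theta\eta$ otherwise. In~\cite[Theorem~2]{AAFV}, the rates in Theorem~\ref{thm:Loj} below are asserted under the condition
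\begin{equation}\label{eq:old}
a<\min\Big\{\frac{2\upsilon}{1+\upsilon},\,2(1-\theta)\Big\}.
\end{equation}
Our condition~\eqref{eq:new} follows from~\eqref{eq:old} when $\upsilon=1$ or $\theta=\frac12$, and so in particular when $h$ is real analytic. In the remaining case it can be more restrictive, and Example~\ref{ex:cycle} shows that~\eqref{eq:old} is then not sufficient in general. The telescoping step in the proof is the standard one; see, e.g.,~\cite{AB,AAFV}.

\begin{theorem}\label{thm:Loj}
Suppose that~\eqref{eq:Loj} holds with $\theta\in[\frac12,1[$ and that
\begin{equation}\label{eq:new}
a<\min\Big\{\frac{2-4\theta(1-\upsilon)}{1+\upsilon},\,4(1-\theta)\Big\}.
\end{equation}
For every $\widetilde r>0$, each sequence generated by LM-AR from a point close enough to $x^*$ stays in $\B(x^*,\widetilde r)$ and converges to a solution of~\eqref{eq:system}. Moreover:
\begin{enumerate}
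\item if $\theta=\frac12$, then $\psi(x_k)$ and $\dist(x_k,\Omega)$ tend to $0$ at a geometric rate;
\item if $\theta>\frac12$, then $\psi(x_k)=O\big(k^{-\frac1{2\theta-1}}\big)$ and $\dist(x_k,\Omega)=O\big(k^{-\frac{\delta}{2(2\theta-1)}}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $c$ and $C$ denote positive constants that may change from line to line. Let $x_k\notin\Omega$ be near $x^*$, and put $f_k:=\|h(x_k)\|$. By~\eqref{eq:Loj} we have $\mu_k\ge cf_k^a>0$, and $\|H_k\|\le C$. Hence $D_k:=d_k^TH_kd_k=\nabla\psi(x_k)^TH_k^{-1}\nabla\psi(x_k)$ satisfies
\begin{equation}\label{eq:D}
D_k\ge cf_k^{4\theta}\quad\text{and}\quad D_k\ge cf_k^a\|d_k\|^2 .
\end{equation}
By~\eqref{eq:LM}, $\phi_k(d_k)=f_k^2-D_k$. Thus $D_k\le f_k^2$ and $\|d_k\|\le Cf_k^{1-a/2}$. Since $a<2$, we have $x_{k+1}\in\B(x^*,r)$ when $x_k$ is close to $x^*$. Then~\eqref{eq:Taylor} and~\eqref{eq:D} give
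\[
f_{k+1}\le\sqrt{f_k^2-D_k}+L\|d_k\|^{1+\upsilon}\le f_k-\frac{D_k}{f_k}\Big(\frac12-Cf_k^{\,1-\frac{a(1+\upsilon)}2-2\theta(1-\upsilon)}\Big).
\]
The last exponent is positive by~\eqref{eq:new}. So $f_k-f_{k+1}\ge D_k/(4f_k)$ whenever $x_k$ lies in a small ball around $x^*$.

Put $\alpha:=2-2\theta-\frac a2\in{]0,1[}$. Using the first inequality in~\eqref{eq:D}, and then the geometric mean of both together with the concavity of $u\mapsto u^\alpha$, we get
\[
f_k-f_{k+1}\ge cf_k^{4\theta-1},\qquad\|d_k\|\le Cf_k^{\alpha-1}(f_k-f_{k+1})\le\frac C\alpha\,(f_k^\alpha-f_{k+1}^\alpha).
\]
The second estimate telescopes. By induction, $\|x_k-x^*\|\le\|x_0-x^*\|+Cf_0^\alpha$ for all $k$ if $x_0$ is close to $x^*$, and $\sum_k\|d_k\|<\infty$.

If $\theta=\frac12$, the first estimate reads $f_{k+1}\le(1-c)f_k$. If $\theta>\frac12$ and no iterate lies in $\Omega$, it gives $f_{k+1}^{2-4\theta}-f_k^{2-4\theta}\ge c$ by the convexity of $u\mapsto u^{2-4\theta}$, whence $f_k=O(k^{-1/(4\theta-2)})$. The bounds on the distance follow from~\eqref{eq:EB}.
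\end{proof}

The argument in~\cite{AAFV} inserts an upper bound for $\|d_k\|$ into the factor $\|d_k\|^{\upsilon-1}$, which is not valid for $\upsilon<1$. The following example satisfies~\eqref{eq:old}, yet the method cycles arbitrarily close to $x^*$.

\begin{example}\label{ex:cycle}
Let $m=2$, $n=1$, $x^*=0$ and $\mu_k=|h(x_k)|^\eta$, with any $\eta\in{]0,\frac12[}$. We construct $h$ with $\upsilon=\frac13$, $\theta=\frac34$ and $\delta=\frac12$. Points of the plane are written $x=(u,w)$.

Take a smooth function $\vartheta$ on $[0,\frac12]$ that equals $\frac\pi2$ near $0$ and vanishes near $\frac12$. Rotate each circle of radius $s\le\frac12$ about $(0,\pm1)$ by the angle $\mp\vartheta(s)$, and fix all other points. This defines a diffeomorphism of the plane that preserves $\B(0,2)$. Its first component $g$ has no critical point, equals $u$ outside $\B(0,\frac32)$, and satisfies $g(0,\pm1)=0$ and $\nabla g(0,\pm1)=(0,\pm1)$.

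For $j\ge1$, put
\[
u_j:=10^{-j},\qquad\ell_j:=\frac{u_j^3}{4u_j^2+u_j^{2\eta}}\in\big[u_j^3/5,\,u_j^2\big].
\]
The discs $B_j:=\B((u_j,0),2\ell_j)$ are pairwise disjoint. Define
\[
G(u,w):=u_j+\ell_j\,g\Big(\frac{u-u_j}{\ell_j},\frac w{\ell_j}\Big)\ \text{ on }B_j,\qquad G(u,w):=u\ \text{ elsewhere},\qquad h:=G^2 .
\]

We have $h=u^2+\sum_je_j$, where $e_j$ is smooth and supported in $B_j$, with $\|\nabla e_j\|=O(u_j)$ and $\|\nabla^2e_j\|=O(u_j/\ell_j)=O(u_j^{-2})$. Hence $h$ is continuously differentiable and, uniformly in $j$,
\[
\|\nabla e_j(x)-\nabla e_j(y)\|=O\big(\min\{u_j,\,u_j^{-2}\|x-y\|\}\big)=O\big(\|x-y\|^{1/3}\big).
\]
For given $x$ and $y$ at most two indices contribute, so (A2) holds with $\upsilon=\frac13$.

For $u\ne0$, both $G/u$ and $\|\nabla G\|$ lie between positive constants. Therefore $\Omega=\{u=0\}$, and (A1) holds with $\delta=\frac12$. Since $\psi=\frac12G^4$, inequality~\eqref{eq:Loj} holds on the whole plane with $\theta=\frac34$.

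At the points $(u_j,\pm\ell_j)$ we have $h=u_j^2$ and $\nabla h=(0,\pm2u_j)$, so~\eqref{eq:LM} gives the step $(0,\mp2\ell_j)$. The method alternates between these two points forever, and $\psi(x_k)$ does not tend to $0$.
\end{example}

\section{Conclusion and further research}\label{sec:conclusion}

The hypotheses of the superlinear convergence theorem of~\cite{AAFV} imply the Lipschitzian estimate~\eqref{eq:key}. Given this estimate, the theorem reduces to the two inequalities~\eqref{eq:step}, and neither the admissible values of $\eta$ nor the order of convergence depend on $\delta$.

Proposition~\ref{prop:key} does not refer to any algorithm, so it may also shorten the analysis of inexact variants such as the one in~\cite{SRA}. We do not know whether condition~\eqref{eq:new} is the best possible when $\upsilon<1$ and $\theta>\frac12$.

\end{document}
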